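\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbf{F}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\GF}{\mathbf{GF}}
\newcommand{\Sup}{\mathrm{Sup}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\Null}{\mathrm{Null}}

\begin{document}
\title{The Price of Secrecy in Multi-User\\ Linearly-Separable Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-user linearly-separable distributed computing, $K$ users with linearly independent requests are served through a sparse factorization $\F=\D\E$. Jafarpisheh, Khalesi and Elia showed that masking secures such a scheme against single users exactly when $\D$ meets a rank condition. We treat every factorization, including those that fail the condition, and coalitions of up to $t$ users. Leakage is zero over finite fields and arbitrarily small over the reals.

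Secrecy is obtained by adding helper servers, which compute no subfunction and broadcast one key symbol each. If the rank condition for coalitions fails by $\ell_t$, the least number of helpers lies between $\ell_t$ and $\ell_t+O(t^2\log K)$. If each user has at most $\Delta$ links, with $t$ and $\Delta$ fixed, then $t$ new links per user and $o(K)$ helpers suffice. Over fields with at least three elements, we prove matching worst-case converses for redesigns that do not raise the computational replication. These cover nonlinear schemes over finite fields and linear schemes over the reals. For $\Delta\ge2$ dividing $K$, it follows that all factorizations can be secured with $o(K)$ more servers and $o(\Delta K)$ more links if and only if $t=o(\Delta)$ and $t\Delta=o(K)$.
\end{abstract}

\section{Introduction}
A distributed computing system saves work when one server response is useful to many users. The same sharing lets a user learn the results requested by others, and users who pool their observations learn still more. An efficient design can therefore be insecure. This paper asks how many servers and links must be added to such a design to make it secure.

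\subsection{Linearly Separable Computation}
In the model of~\cite{KE}, user $k\in[K]$ wants a linear form $\mathbf f_k\tr\w$ in $L$ subfunction outputs. The matrix of requests is written as $\F=\D\E$. The $N$ servers send the entries of $\E\w$, and user $k$ combines the entries that it receives according to row $k$ of $\D$. Sparse columns of $\E$ mean little computation, and sparse rows of $\D$ mean few links.

\subsection{Related Works}
Computation and communication costs without secrecy are studied in~\cite{KE,NPME}. Secrecy with a single requesting node is studied in~\cite{WSJC,ZSWZ}.

The closest work is that of Jafarpisheh, Khalesi and Elia~\cite{JKE}. Under a non-degeneracy assumption on $\E$, their Theorem~2 says that a scheme can be secured if and only if deleting the columns of $\D$ seen by any one user leaves rank at least $K-1$. Their scheme masks the responses with a random vector of $\Null(\D)$. If the condition fails, they discard the factorization, with no guarantee that another one of similar cost exists. Their observation that systematic matrices meet the condition gives a fallback: use $[\D,\mathbf I_K]$, at the price of $K$ more servers. Collusion is not treated.

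Null-space masking is a form of the coset coding of Ozarow and Wyner~\cite{OW}. In distributed multi-user secret sharing, a dealer knows all the secrets and there is no computation cost. In that setting, Sperner families appear in~\cite{SM}, the single-user rank condition in~\cite{WLK}, and cover-free families in~\cite{CALK}.

Cover-free families originate in~\cite{KS} and were applied to key distribution in~\cite{MP}. Our converse uses the own-subset argument of Erd\H{o}s, Frankl and F\"uredi~\cite{EFF}, and the staircase in Corollary~\ref{cor:stair} parallels their bounds for uniform families. Cover-freeness alone does not give secrecy here, since a coalition may learn a combination of very many requests in which the keys cancel. Excluding such combinations is the main task in our constructions. It is related to sparse rank-preserving compression~\cite{CKL}, and we use Odlyzko's bound on the number of $0/1$ vectors in a subspace~\cite{Odl}.

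\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A transformation for every factorization.} We measure the failure of the rank condition by a deficiency $\ell_t$. Over $\GF(q)$ it equals the unavoidable leakage in symbols (Theorem~\ref{thm:leak}, a direct extension of~\cite{JKE,OW}). Our main result is that it also equals the number of missing servers, up to an additive $O(t^2\log K)$ (Theorem~\ref{thm:main}).
\item \textbf{The number of additional links.} For fixed $t$ and bounded row weights, $t$ new links per user suffice with $o(K)$ new servers (Theorem~\ref{thm:sparse}). Over fields other than $\GF(2)$, no smaller constant suffices in the worst case at the same replication (Theorem~\ref{thm:conv}).
\item \textbf{Tradeoff and threshold.} Over the same fields, and for fixed $t\ge2$, we find the order of the worst-case tradeoff between servers and links away from its jump points. We also determine when the worst-case overhead is negligible (Corollaries~\ref{cor:stair} and~\ref{cor:free}).
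\end{itemize}
Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the results, and Section~\ref{sec:design} the constructions. The remaining proofs are in the appendices.

\section{System Model}\label{sec:model}
The field $\mathbb F$ is $\GF(q)$ or $\mathbb R$. The messages in $\w\in\mathbb F^L$ are independent, and are uniform over $\GF(q)$ or $\mathcal N(0,\sigma_w^2)$ over $\mathbb R$. The request matrix $\F\in\mathbb F^{K\times L}$ is public and has rank $K\ge2$.

Each server computes some of the messages and broadcasts one symbol to the users linked to it. This symbol is a function of its messages and of the servers' common randomness, which is independent of $\w$ and is discrete over $\GF(q)$. Each user must recover its request without error.

A \emph{linear scheme} has response vector
\[
\A=\E\w+\Cm\mathbf c,\qquad \D\E=\F,\qquad \D\Cm=\mathbf 0,
\]
where the entries of $\mathbf c$ are independent and uniform, or $\mathcal N(0,\sigma_c^2)$. User $k$ is linked to the support of row $k$ of $\D$. \emph{Null-space masking} takes the columns of $\Cm$ to be a basis of $\Null(\D)$. Over $\mathbb R$, as in~\cite{JKE}, all schemes are linear.

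We count servers, links, and the \emph{replication}, which is the largest number of servers that compute one message. In the normalization of~\cite{JKE}, these are $N$, $KN\delta$ and $N\gamma$.

Fix $1\le t<K$. A \emph{coalition} is a set $T\subseteq[K]$ with $1\le|T|\le t$, so there are at most $K^t$ coalitions. Let $S_T$ be the set of servers linked to a member of $T$, and let $\F_T=\F(T,:)$. The leakage to $T$ is
\[
\Lambda(T)=I(\w;\A_{S_T}\mid\F_T\w).
\]
A scheme is \emph{$t$-secure} if every coalition has $\Lambda(T)=0$ over $\GF(q)$, or $\Lambda(T)\to0$ as $\sigma_c\to\infty$ over $\mathbb R$. The requirement of~\cite{JKE} is the case $t=1$.

\begin{Definition}
The \emph{deficiency} of a coalition is
\[
\ell(T)=K-|T|-\Rank\,\D(:,[N]\setminus S_T),
\]
and $\ell_t(\D)$ is the largest deficiency of a coalition.
\end{Definition}

The rows in $T$ vanish outside $S_T$. Hence $\ell(T)$ is the dimension of
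\[
Z_T(\D)=\{\bb\in\mathbb F^K:\bb_T=\mathbf0,\ \Sup(\bb\tr\D)\subseteq S_T\}.
\]
Deleting a column lowers the rank by at most one. So if the rows of $\D$ have weight at most $\Delta$, then
\begin{equation}\label{eq:ell}
\ell_t(\D)\le t(\Delta-1).
\end{equation}

\begin{Definition}
The \emph{extension} of $\F=\D\E$ by $\B\in\mathbb F^{K\times m}$ is the factorization
\[
\F=[\D,\B]\begin{bmatrix}\E\\ \mathbf0\end{bmatrix},
\]
used with null-space masking. Its $m$ new servers are called \emph{helpers}. We write $m_t(\D)$ for the least $m$ that admits a $t$-secure extension.
\end{Definition}

An extension leaves all computation tasks unchanged. Helpers are ordinary servers of the model, and both they and their links are counted in the costs. Users receive no keys by any other route.

Finally, a family of sets is \emph{$r$-cover-free} if no member lies in the union of at most $r$ others.

\section{Main Results}\label{sec:results}
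The first statement extends the criterion of~\cite{JKE} to coalitions. It needs no assumption on $\E$, and it gives the leakage exactly.

\begin{Theorem}\label{thm:leak}
Let $\F=\D\E$ and let $T$ be a coalition.

(a) Any responses with $\D\A=\F\w$ have $\Lambda(T)\ge\ell(T)\log q$ over $\GF(q)$. Over $\mathbb R$ they have $\Lambda(T)=\infty$ if $\ell(T)>0$.

(b) Null-space masking gives $\Lambda(T)=\ell(T)\log q$ over $\GF(q)$. Over $\mathbb R$, if $\ell(T)=0$, it gives
\[
\Lambda(T)=\tfrac12\log\det\Big(\mathbf I+\frac{\sigma_w^2}{\sigma_c^2}\mathbf G\mathbf G\tr\Big).
\]
Here $\mathbf G=\Cm(S_T,:)^+\E(S_T,:)\mathbf P$, the superscript $+$ denotes the pseudoinverse, and $\mathbf P$ projects orthogonally onto $\Null(\F_T)$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:leak}.
\end{IEEEproof}

Thus no helper is needed exactly when $\ell_t(\D)=0$. The main theorem covers every value of the deficiency.

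\begin{Theorem}\label{thm:main}
For every factorization over $\GF(q)$ or $\mathbb R$, and every $t$,
\begin{equation}\label{eq:main}
\ell_t(\D)\le m_t(\D)\le\ell_t(\D)+O(t^2\log K).
\end{equation}
The upper bound is attained by a $0/1$ matrix $\B$ that gives each user $O(t\log K)$ new links.

More generally, suppose there is a $2t$-cover-free family of $K$ sets on $M$ points, each set of size at most $\omega$. Then $\ell_t(\D)+M+O(t\log K)$ helpers and $\omega+O(\log K)$ new links per user suffice. All implied constants are absolute.
\end{Theorem}
\begin{IEEEproof}
See Sections~\ref{sec:general} and~\ref{sec:proofmain}.
\end{IEEEproof}

For $t=1$ and row weights at most $\Delta$, this replaces the $K$ extra servers of the fallback by $\Delta+O(\log K)$. When $\Delta$ is bounded, however, $\log K$ new links per user is a large overhead. The next result uses a constant number.

\begin{Theorem}\label{thm:sparse}
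Fix $t$ and $\Delta$. Every factorization over $\GF(q)$ or $\mathbb R$ in which the rows of $\D$ have weight at most $\Delta$ has the following $t$-secure extensions.

(a) For any fixed integer $s\ge1$ and any fixed $\varepsilon>0$, one with $O(K^{1/(s+1)})$ helpers and at most $(s(t-1)+1+\varepsilon)K$ new links.

(b) One with $o(K)$ helpers and at most $t$ new links for each user.

These bounds are uniform in the field, $N$, $L$ and the factorization.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:proofsparse}.
\end{IEEEproof}

The lower bound in~\eqref{eq:main} assumes that $\D$ is kept. The next converse allows a complete redesign.

Let $\mathbb F\ne\GF(2)$ and let $\Delta\ge2$ divide $K$. Take the all-ones $\Delta\times\Delta$ matrix and replace all diagonal entries but the first by some $\alpha\notin\{0,1\}$. The result is invertible and has no zero entry. Let $\F^\star$ be block diagonal with $K/\Delta$ such blocks. Without secrecy, $\F^\star=\F^\star\mathbf I_K$ uses $K$ servers, $\Delta K$ links and replication one.

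\begin{Theorem}\label{thm:conv}
Consider any $t$-secure scheme for $\F^\star$ with replication one and $K+m$ servers. Over $\GF(q)$, its encoders and decoders may be nonlinear. Then:

(a) For every integer $s\ge1$, the number of links is at least
\[
\Delta K+\big(s(t-1)+1\big)(K-m^s).
\]

(b) $m\ge(\Delta-1)\min\{t,K/\Delta\}$.

(c) If $t\ge3$ and $K$ is large in terms of $t$, then $m\ge c\,t^2\log K/\log t$ for an absolute constant $c>0$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{Remark}
For $\Delta=2$ we have $\ell_t(\F^\star)\le t$. In the range of part (c), the additive term in~\eqref{eq:main} is therefore optimal up to a factor $O(\log t)$. Part (a) with $s=1$ shows that $o(K)$ new servers force $t-o(1)$ new links per user on average, which matches Theorem~\ref{thm:sparse}(b).
\end{Remark}

In both corollaries below, $\mathbb F\ne\GF(2)$, $\Delta\ge2$ divides $K$, and $K\to\infty$. To \emph{secure} a factorization means to give any $t$-secure scheme for the same $\F$ with no larger replication. The worst case is taken over factorizations whose $\D$ has row weights at most $\Delta$.

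\begin{Corollary}\label{cor:stair}
Fix $\Delta$, $t\ge2$, and a real $a>1$ such that $(a-1)/(t-1)$ is not an integer. With at most $aK$ additional links, the worst-case number of additional servers needed to secure a factorization is
\[
\Theta\big(K^{1/\lceil(a-1)/(t-1)\rceil}\big).
\]
\end{Corollary}

\begin{Corollary}\label{cor:free}
Let $t$ and $\Delta$ depend on $K$. In the worst case, $o(K)$ additional servers and $o(\Delta K)$ additional links suffice to secure a factorization if and only if
\[
t=o(\Delta)\quad\text{and}\quad t\Delta=o(K).
\]
\end{Corollary}

Both are proved in Appendix~\ref{app:cor}. In the range of Corollary~\ref{cor:free}, a factorization with $\Theta(\Delta K)$ links keeps $N$, $\gamma$ and $\delta$ up to factors $1+o(1)$, whether or not it meets the rank condition.

\section{Achievable Design}\label{sec:design}

\subsection{Example Scheme}
\begin{Example}
Let $t=2$ and $K=2Q^2$ with $Q\ge5$ prime, and let $\mathbb F$ have characteristic other than two. The users form pairs indexed by $(x,y)\in\mathbb Z_Q^2$. Each pair has its own messages $W,W'$, computed by two servers, and requests $W+W'$ and $W-W'$. Partners see the same servers, so the rank condition fails for every user.

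Add helpers that broadcast independent keys $C_{i,z}$, for $0\le i\le3$ and $z\in\mathbb Z_Q$. The two users of pair $(x,y)$ receive, respectively, the keys in
\[
U=C_{0,x}+C_{1,x+y},\qquad V=C_{2,x+2y}+C_{3,x+3y}.
\]
Their servers send
\[
A=W-\tfrac12(U+V),\qquad A'=W'-\tfrac12(U-V).
\]
The users decode $A+A'+U$ and $A-A'+V$.

The space $Z_T(\D)$ is spanned by the unit vectors of the partners of $T$ that lie outside $T$. Two pairs share at most one helper. So each such partner has a helper used by no other member of the pairs that meet $T$. The deficiency drops to zero, and the scheme is $2$-secure.

The scheme adds $2K$ links and $\sqrt{8K}$ servers. By the argument of Theorem~\ref{thm:conv}(a) with $s=2$, at least $\sqrt{K/3}$ new servers are needed with that many links.
\end{Example}

\subsection{General Scheme}\label{sec:general}
\textbf{Step 1:} Choose $\B$ with $\ell_t([\D,\B])=0$.

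\textbf{Step 2:} Link the helpers to the users according to $\B$.

\textbf{Step 3:} Mask the responses with a random vector of $\Null([\D,\B])$, and decode with $[\D,\B]$.

Decoding cancels the mask, and secrecy follows from Theorem~\ref{thm:leak}. It remains to carry out Step~1.

Say that $\bb\in Z_T(\D)$ \emph{survives} $\B$ if $\bb\tr\x=0$ for every column $\x$ of $\B$ that vanishes on $T$. By definition,
\begin{equation}\label{eq:surv}
Z_T([\D,\B])=\{\bb\in Z_T(\D):\bb\text{ survives }\B\}.
\end{equation}
When columns are added one at a time, a column \emph{cuts} the current space of survivors if it vanishes on $T$ and is not orthogonal to that space. A cut lowers the dimension by exactly one, and other columns leave it unchanged. Together with Theorem~\ref{thm:leak}(a), this proves the lower bound in~\eqref{eq:main}.

\subsection{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
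A \emph{column of density $p$} has independent $0/1$ entries, each equal to $1$ with probability $p$.

We use two elementary estimates. Let $X$ count how many of $n$ successive events occur. If each has conditional probability at most $\pi$ given the past, then $\mathbb E\,2^X\le e^{n\pi}$. If each has conditional probability at least $\pi$, then $\mathbb E\,2^{-X}\le(1-\pi/2)^n$.

\begin{Lemma}\label{lem:col}
Let $Z$ be a subspace of $Z_T(\D)$, let $0<p\le1/(2t)$, and let $z>0$.

(a) Let $r\ge1$ be an integer. Suppose that every subspace of $Z$ of codimension less than $r$ contains a vector of weight at least $z$. Then a column of density $p$ is orthogonal to $Z$ with probability at most $\big((1+e^{-2pz/r})/2\big)^r$.

(b) The probability that some vector of $Z$ of weight at least $z$ survives $n$ independent columns of density $p$ is at most
\[
2^{\dim Z}\exp\big(-n\min\{1,2pz\}/16\big).
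\]
\end{Lemma}
\begin{IEEEproof}
(a) Generate the column by choosing a random set $U\subseteq[K]$ of density $2p$ and placing fair bits on $U$. Let $\rho$ be the dimension of the restriction of $Z$ to $U$. A subspace of dimension $k$ contains at most $2^k$ vectors with $0/1$ entries~\cite{Odl}, because some $k$ coordinates determine its vectors. So, given $U$, the probability of orthogonality is at most $2^{-\rho}$.

Write $U$ as the union of $r$ independent random sets, each omitting every coordinate independently with probability $(1-2p)^{1/r}\le e^{-2p/r}$. Reveal these sets in turn. Call a step good if the restricted dimension is already at least $r$, or if it grows.

If the dimension is less than $r$, the vectors of $Z$ that vanish on the revealed sets include one of weight at least $z$. The dimension grows when the next set meets its support. Each step is therefore good with conditional probability at least $1-e^{-2pz/r}$. Since $\rho$ is at least the number of good steps, (a) follows.

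(b) Suppose that a vector of weight at least $z$ still survives. The next column vanishes on $T$ with probability at least $1/2$, independently of its other entries. By (a) with $r=1$, it cuts with probability at least
\[
\tfrac14(1-e^{-2pz})\ge\tfrac18\min\{1,2pz\}.
\]
Call a step good if the column cuts or if no such vector is left. If such a vector survives to the end, there were at most $\dim Z$ good steps. Markov's inequality for $2^{-X}$ gives the bound.
\end{IEEEproof}

Put $\ell=\ell_t(\D)$, $\lambda=\lceil\ln 8K\rceil$ and $u=5000t\lambda$. We build $\B$ in three stages. The first two are random and are analyzed for a fixed coalition $T$.

\textbf{Stage 1 (reducing the dimension to $u$).} Skip this stage if $\ell\le u$. Otherwise draw $\ell$ columns of density $p=2000\lambda/\ell$, which is less than $1/(2t)$.

Choose $J\subseteq[K]$ such that restriction to $J$ is an isomorphism from $Z_T(\D)$ to $\mathbb F^J$. Then $|J|\le\ell$. The \emph{$J$-weight} of $\bb$ is the weight of $\bb_J$. We exclude two events.

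The first event is that some survivor has $J$-weight in $[t,\ell/1000]$. For $Y\subseteq J$ of size $z$, the vectors with $\Sup(\bb_J)\subseteq Y$ form a space of dimension $z$. Applying Lemma~\ref{lem:col}(b) to each such space bounds the probability by
\begin{align*}
&\sum_{t\le z\le\ell/1000}\binom{\ell}{z}2^z\big(e^{-\ell/16}+e^{-250\lambda z}\big)\\
&\qquad\le e^{-\ell/32}+\sum_{z\ge t}e^{-249\lambda z}\le2e^{-t\lambda}.
\end{align*}
Here we used $\binom{\ell}{z}2^z\le e^{\lambda z}$ and
\[
\sum_{z\le\ell/1000}\binom{\ell}{z}2^z\le(2000e)^{\ell/1000}\le e^{\ell/32}.
\]

Call a space \emph{spread} if each of its subspaces of codimension less than $4\lambda$ contains a vector of weight at least $\ell/1000$. A column is a \emph{miss} if the current space of survivors is spread and the column does not cut it. By Lemma~\ref{lem:col}(a), a miss has conditional probability at most
\[
tp+\big((1+e^{-1})/2\big)^{4\lambda}\le tp+e^{-\lambda}.
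\]
The second event is that there are more than $u$ misses. Its probability is at most $2^{-u}e^{2000t\lambda+1}\le e^{-t\lambda}$.

Suppose that neither event occurs. If the space was spread before each of the $\ell$ columns, then at least $\ell-u$ columns cut it, and the final dimension is at most $u$.

Otherwise, some intermediate space has a subspace of codimension less than $4\lambda$ in which all weights are below $\ell/1000$. By intersection, so does the final space. In this subspace all $J$-weights are below $t$, since the first event did not occur. A subspace of $\mathbb F^J$ of dimension at least $t$ contains a vector of weight at least $t$. Hence the final dimension is less than $t+4\lambda\le u$.

\textbf{Stage 2 (removing heavy vectors).} Draw $32u$ columns of density $1/(2t)$. If the dimension is at most $u$, Lemma~\ref{lem:col}(b) shows that a vector of weight at least $t$ survives with probability at most $2^ue^{-2u}\le e^{-t\lambda}$.

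Over all coalitions, the two stages fail with probability at most $4K^te^{-t\lambda}\le1/2$. The number of links given to a user has mean at most $\mu=82000\lambda$. It exceeds $2(\mu+\lambda)$ with probability at most $e^\mu4^{-\mu-\lambda}\le1/(8K)$. So we can fix an outcome in which each user gets $O(\lambda)$ links and, for every coalition, all survivors have weight below $t$.

\textbf{Stage 3 (removing light vectors).} Add one helper for each point of the cover-free family, and link user $j$ to the $j$th set. Let $\bb\ne\mathbf0$ survive Stages 1 and 2 for $T$, and take $j\in\Sup(\bb)$. The set $(T\cup\Sup(\bb))\setminus\{j\}$ has fewer than $2t$ users, so one of $j$'s new helpers is linked to none of them. Its column $\x$ vanishes on $T$ and has $\bb\tr\x=b_j\ne0$. Thus no nonzero vector survives.

In total we used at most $\ell+32u+M$ helpers, which proves the general statement.

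For~\eqref{eq:main}, use the standard random family. Take $\omega=\lceil(2t+1)\log_2K\rceil+1$ groups of $4t$ points, and let each set contain one uniform point from each group. A given set is covered by a given collection of at most $2t$ others with probability at most $2^{-\omega}$. Since $K^{2t+1}2^{-\omega}<1$, a $2t$-cover-free family exists with $M=4t\omega$. This completes the proof.

\subsection{Achievability Proof of Theorem~\ref{thm:sparse}}\label{sec:proofsparse}
To \emph{hash} a set of users into a group of $n$ helpers means to link each of them to one uniformly chosen helper of the group, independently. The first lemma completes an extension once a small set of users meets every remaining leak.

\begin{Lemma}\label{lem:repair}
Let $\ell_t(\D)\le\ell$. Suppose that $R\subseteq[K]$ meets the support of every nonzero vector of every $Z_T(\D)$. For each integer $d\ge1$, there is a $t$-secure extension with at most $d\lceil(\ell+t)K^{(t+1)/d}\rceil$ helpers and $d|R|$ new links.
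\end{Lemma}
\begin{IEEEproof}
Hash $R$ independently into $d$ groups of size $n=\lceil(\ell+t)K^{(t+1)/d}\rceil$. Fix $T$. Restriction to $R$ is injective on $Z_T(\D)$. So this space has a basis $\bb^1,\dots,\bb^r$, and there are users $j_1,\dots,j_r\in R\setminus T$, such that $\bb^i$ equals $1$ at $j_i$ and $0$ at the other $j_{i'}$.

For a group with incidence matrix $\B_g$, write
\[
\B_g\tr\bb^i=\mathbf u_i+\mathbf v_i,
\]
where $\mathbf u_i$ is the unit vector of the helper chosen by $j_i$. Suppose that a survivor has a nonzero coefficient on $\bb^i$. Then, in every group, $\mathbf u_i$ lies in the span of $\mathbf v_i$, the vectors $\B_g\tr\bb^{i'}$ with $i'\ne i$, and the unit vectors of the helpers of $T$.

This span does not depend on the choices of $j_i$. Its dimension is at most $\ell+t$, so it contains at most $\ell+t$ unit vectors. The probability for given $T$ and $i$ is thus at most $((\ell+t)/n)^d\le K^{-t-1}$. There are fewer than $K^{t+1}$ pairs $(T,i)$.
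\end{IEEEproof}

The second lemma shows that one link per user already removes all heavy vectors, over any field.

\begin{Lemma}\label{lem:hash}
Let $\dim Z_T(\D)\le\ell$, and hash all users into one group of size $n$. For each integer $v\ge1$, the probability that some vector of weight greater than $2v\ell$ survives is at most
\[
\big(2v\ell(t+4v\ell)/n\big)^v.
\]
\end{Lemma}
\begin{IEEEproof}
Given a finite indexed family of linear forms on $Z_T(\D)$, remove a maximal independent subfamily, and repeat until this has been done $2v$ times. This gives $2v$ disjoint \emph{layers}, possibly empty, each of size at most $\ell$. Every remaining form lies in the span of each layer.

Apply this to the coordinates $b_j$ with $j\notin T$. Call the layers $J_1,\dots,J_{2v}$ and their union $J$. Let $h(j)$ be the helper of user $j$, and condition on $h$ outside $J$. Apply the same procedure to the forms
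\[
\varphi_i(\bb)=\sum_{j\notin J,\ h(j)=i}b_j,\qquad i\notin h(T).
\]
Call these layers $I_1,\dots,I_{2v}$ and their union $I$.

Now reveal $h$ on $J$, one user at a time. A \emph{collision} is a choice that lies in $h(T)\cup I$ or repeats an earlier choice in $J$. Each has conditional probability at most $(t+4v\ell)/n$. Since $|J|\le2v\ell$, the probability of at least $v$ collisions is at most the stated bound.

Suppose there are fewer than $v$ collisions. Call $j\in J$ \emph{isolated} if $h(j)\notin h(T)\cup I$ and no other user of $J$ chooses $h(j)$. Fewer than $2v$ users are not isolated, so some layer $J_x$ consists of isolated users. Also, some layer $I_y$ receives no user of $J$.

Let $\bb$ survive. Then $\varphi_i(\bb)=0$ for $i\in I_y$, and hence for all $i\notin h(T)\cup I$. For $j\in J_x$, survival gives
\[
0=\varphi_{h(j)}(\bb)+b_j=b_j.
\]
So $\bb$ vanishes on $J_x$, and therefore everywhere outside $J$. Its weight is at most $2v\ell$.
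\end{IEEEproof}

We now prove the theorem. Constants may depend on $t,\Delta,s,\varepsilon$. Put
\begin{gather*}
a=s(t-1)+1,\qquad d=(s+1)(t+1),\\
\ell=t\Delta,\qquad z=2d\ell,\qquad\theta=\lceil2d\Delta/\varepsilon\rceil.
\end{gather*}

\textbf{Step 1 (setting aside servers with many links).} Call a server \emph{light} if it has at most $\theta$ links. At most $\varepsilon K/(2d)$ servers are not light. The matrix $\D_0$ of light columns therefore has rank at least $K-\varepsilon K/(2d)$. Choose a set $R_0$ of at most $\varepsilon K/(2d)$ users such that the other rows of $\D_0$ are independent.

Join two users if they share a light server. This graph has degree at most $\Delta\theta$. The ball $\Gamma_k$ of radius $z$ about any user $k$ thus has size at most a constant $g$.

\textbf{Step 2 (hashing).} Hash all users independently into $a$ groups of size $n=\lceil\kappa K^{1/(s+1)}\rceil$, and let $\B$ be the resulting matrix. Call user $j$ \emph{bad} if either of the following holds:
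\begin{itemize}
\item $j$ shares a helper with another user within distance $2z$;
\item for some $k$, at least $s+1$ of $j$'s helpers are used by $\Gamma_k\setminus\{j\}$.
\end{itemize}
For a large enough constant $\kappa$,
\[
\Pr(j\text{ is bad})\le\frac{ag^2}{n}+K\binom{a}{s+1}\Big(\frac gn\Big)^{s+1}\le\frac{\varepsilon}{4d}.
\]
So, with probability at least $1/2$, at most $\varepsilon K/(2d)$ users are bad.

Apply Lemma~\ref{lem:hash} to the first group with $v=d$. The probability that some coalition has a survivor of weight greater than $z$ is $O(K^tn^{-d})=O(\kappa^{-d})$, which is below $1/2$ for large $\kappa$. Fix an outcome with at most $\varepsilon K/(2d)$ bad users and no such survivor. Let $R$ consist of $R_0$ and the bad users, so that $|R|\le\varepsilon K/d$.

\textbf{Step 3 (every nonzero survivor meets $R$).} Suppose that $\bb\ne\mathbf0$ survives for $T$ and vanishes on $R$. Let $X$ be a component of the graph induced on $\Sup(\bb)$. Then $|X|\le z$.

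The rows of $\D_0$ indexed by $X$ are independent, so their combination with coefficients $\bb_X$ is nonzero at some light server. No other component is linked to that server. Hence $\bb\tr\D$ is nonzero there, and the server is linked to some $k\in T$. It follows that $X\subseteq\Gamma_k$. Therefore
\[
T\cup\Sup(\bb)\subseteq\bigcup_{k\in T}\Gamma_k.
\]

Take $j\in\Sup(\bb)$ and $k_0\in T$ with $j\in\Gamma_{k_0}$. Since $j$ is not bad, $\Gamma_{k_0}\setminus\{j\}$ uses none of its helpers. For each of the at most $t-1$ other $k\in T$, the set $\Gamma_k\setminus\{j\}$ uses at most $s$ of them. As $a>s(t-1)$, some helper of $j$ is used by no other member of $T\cup\Sup(\bb)$. Its column vanishes on $T$ and has inner product $b_j\ne0$ with $\bb$, which contradicts survival.

\textbf{Step 4 (completing the extension).} Apply Lemma~\ref{lem:repair} to $[\D,\B]$, $R$ and $d$. This adds $O(K^{1/(s+1)})$ helpers and at most $\varepsilon K$ links, and proves (a).

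For (b), take $s=1$, so that $a=t$. In place of Lemma~\ref{lem:repair}, delete the new links of the users in $R$ and give each of them a private helper. Any survivor now vanishes on $R$. It then survives the original $\B$ as well, because the deletion changed only rows in $R$ and created no new nonzero entry. By Step~3 it is zero. Each user has at most $t$ new links, and there are at most $\varepsilon K+O(\sqrt K)$ helpers. Since $\varepsilon$ is arbitrary, (b) follows.

\section{Conclusions}
A factorization that fails the rank condition can be kept, with all its computation tasks. Its deficiency gives the number of helpers it needs, up to an additive $O(t^2\log K)$. For fixed $t$ and bounded row weights, $t$ new links per user suffice with $o(K)$ helpers.

Several points remain open. These are the factor $\log t$ between Theorems~\ref{thm:main} and~\ref{thm:conv}(c), the jump points in Corollary~\ref{cor:stair}, and the exact number of new links over $\GF(2)$. Our constructions are probabilistic, and their constants are large.

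\appendices
\section{Proof of Theorem~\ref{thm:leak}}\label{app:leak}
Write $S=S_T$. For each $\bb\in Z_T(\D)$, the coalition can compute $\bb\tr\D\A=\bb\tr\F\w$. Since $\F$ has rank $K$, this gives $\ell(T)$ forms that are linearly independent modulo the rows of $\F_T$. Given $\F_T\w$, they are jointly uniform over $\GF(q)$ and nondegenerate Gaussian over $\mathbb R$. This proves (a).

For (b), let $Y$ be the column space of $\Cm(S,:)$, which is the restriction of $\Null(\D)$ to $S$. Its annihilator consists of the vectors in the row space of $\D$ that are supported in $S$. These form a space of dimension $|T|+\ell(T)$, so
\[
\dim Y=|S|-|T|-\ell(T).
\]

Over $\GF(q)$, the vector $\F\w$ is uniform, and given $\w$ the vector $\A$ is uniform on the solutions of $\D\A=\F\w$. Thus $\A$ is uniform. Also, $\F_T\w$ is a function of $\A_S$. Hence
\begin{align*}
\Lambda(T)&=H(\A_S\mid\F_T\w)-H(\A_S\mid\w)\\
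&=(|S|-|T|-\dim Y)\log q=\ell(T)\log q.
\end{align*}

Over $\mathbb R$ with $\ell(T)=0$, comparing dimensions gives $Y=\Null(\D(T,S))$. This space contains the columns of $\E(S,:)\mathbf P$, because $\F_T\mathbf P=\mathbf0$. Knowing $\F_T\w$ is equivalent to knowing $(\mathbf I-\mathbf P)\w$, which is independent of $\mathbf P\w$.

Subtract this known contribution from $\A_S$ and apply $\Cm(S,:)^+$, which is injective on $Y$. The result is $\mathbf G\w+\boldsymbol\Pi\mathbf c$, where $\boldsymbol\Pi$ projects orthogonally onto the row space of $\Cm(S,:)$. That row space contains the range of $\mathbf G$, and the noise is white on it. The formula for a Gaussian vector channel gives the claim.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\textbf{Structure of the scheme.} Since $\F^\star$ is invertible, the responses determine $\w$. Each message is therefore computed by exactly one server.

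Fix the randomness and all messages outside one server. The other responses are then fixed, so this server's response is injective in its own messages. By counting over $\GF(q)$, or by linearity over $\mathbb R$, it has at most one message. If it has one, its response is a bijective function of that message for each value of the randomness.

There are thus $K$ computing servers, and $m$ other servers whose responses depend only on the randomness. User $k$ must be linked to all $\Delta$ computing servers of its block, since its request depends on each of their messages. Let $\mathcal H_k$ be the set of non-computing servers linked to $k$.

We claim that the responses from $k$'s block and from $\mathcal H_k$ determine its request. Take two realizations of the messages and randomness that agree on these responses. By the bijections above, we can change the messages outside the block in the second realization until all computing servers respond as in the first. This does not change the requested value. User $k$ now has the same view in both realizations, so the two requested values agree.

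\textbf{Cover-freeness.} Suppose that $\mathcal H_k$ is covered by the sets of at most $t-1$ other users. Together with another user of $k$'s block, they form a coalition $T$ with $k\notin T$ that computes $k$'s request. Its leakage is positive over $\GF(q)$ and infinite over $\mathbb R$. So the sets $\mathcal H_k$ are nonempty and form a $(t-1)$-cover-free family.

\textbf{Part (a).} For $t=1$, nonemptiness suffices. For $t\ge2$, we follow~\cite{EFF}. If $|\mathcal H_k|\le s(t-1)$, split $\mathcal H_k$ into at most $t-1$ nonempty parts of size at most $s$. By cover-freeness, one part lies in no other $\mathcal H_j$, and so it identifies $k$. There are at most $m^s$ nonempty sets of size at most $s$. Hence at least $K-m^s$ users have $|\mathcal H_k|\ge s(t-1)+1$.

\textbf{Part (b).} Let $T$ contain one user from each of $t'=\min\{t,K/\Delta\}$ blocks. By the claim, the view of $T$ and the $m$ non-computing responses determine all $t'\Delta$ messages of these blocks.

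Over $\GF(q)$, these messages have entropy $t'(\Delta-1)\log q$ given $\F^\star_T\w$. By secrecy, conditioning also on the view of $T$ does not change this entropy. It is therefore at most $m\log q$.

Over $\mathbb R$, the decoding matrix is $[\F^\star,\B]$ up to scaling and reordering of columns. Since $\dim Z_T(\F^\star)=t'(\Delta-1)$, the bound follows from~\eqref{eq:surv} and Theorem~\ref{thm:leak}(a).

\textbf{Part (c).} We use the bound of D'yachkov and Rykov~\cite{DR} in the form proved by F\"uredi~\cite{Fur}. For $r\ge2$, an $r$-cover-free family on $m$ points has at most $r+\binom{m}{i}$ members, where $i=\lceil(m-r)/\binom{r+1}{2}\rceil$. Take $r=t-1$. For fixed $t$, we have $m\to\infty$ as $K\to\infty$. Then $\binom mi\le(em/i)^i$ gives $\log K=O(m\log t/t^2)$ for large $K$, with an absolute constant.

\section{Proofs of the Corollaries}\label{app:cor}
\textbf{Corollary~\ref{cor:stair}.} Let $s\ge0$ be the integer with
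\[
s(t-1)+1<a<a':=(s+1)(t-1)+1.
\]
The upper bound is Theorem~\ref{thm:sparse}(a) if $s\ge1$. If $s=0$, take $\B=\mathbf I_K$. For the lower bound, Theorem~\ref{thm:conv}(a) with $s+1$ gives $aK\ge a'(K-m^{s+1})$. Hence $m^{s+1}\ge(1-a/a')K$.

\textbf{Corollary~\ref{cor:free}.} For necessity, apply Theorem~\ref{thm:conv} with $m=o(K)$. Part (a) with $s=1$ gives $t(K-m)=o(\Delta K)$, so $t=o(\Delta)$. Part (b) gives $m\ge\frac12\min\{t\Delta,K\}$, so $t\Delta=o(K)$.

For sufficiency, first let $\Delta<\log^2K$. Lemma~\ref{lem:repair} with $R=[K]$ and $d=2t+2$ uses $O(t^2\Delta\sqrt K)=o(K)$ helpers and $(2t+2)K=o(\Delta K)$ links.

Now let $\Delta\ge\log^2K$. We use the construction of~\cite{KS}. Let $Q$ be the least prime that is at least $\max\{4t+1,K^{1/3}\}$. Take the graphs of $K$ distinct polynomials of degree at most two over $\GF(Q)$, evaluated at $4t+1$ fixed points. Two graphs share at most two points, so the family is $2t$-cover-free. It has $\omega=4t+1$ and $M=O(t^2+tK^{1/3})$.

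By Theorem~\ref{thm:main} and~\eqref{eq:ell}, each user needs $O(t+\log K)=o(\Delta)$ new links. The number of helpers is $O(t\Delta+tK^{1/3})$. This is $o(K)$, because $t^2=o(t\Delta)=o(K)$.

\end{document}
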